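# Common Learning with Transient Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract** Several agents learn a parameter from noisy private signals of a finite hidden Markov chain, which may pass through transient regimes before it settles. When does the parameter become approximate common knowledge? Cripps, Ely, Mailath, and Samuelson (2013) gave a counterexample and sufficient conditions. This paper attaches a threshold to the chain, defined by finitely many linear programs, and proves that common learning holds whenever the exponential speed of individual learning exceeds it. For almost every specification, no lower threshold has this property. For chains with persistent regimes, and for two agents facing a single change of regime, we give necessary and sufficient conditions. These locate the exact boundary of the known counterexample.

Keywords: Common learning, common belief, hidden Markov chains, speed of learning.

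JEL Classification Numbers: D82, D83.

## 1 Introduction

A group that must act together on private data needs more than accurate individual estimates. Each member has to be confident of the relevant parameter, confident that the others are confident, and so on at every order. When accumulating data eventually produce such beliefs, the parameter is *commonly learned*.

Cripps, Ely, Mailath, and Samuelson (2008) prove that individual learning implies common learning when signals are finite and i.i.d. over time. Frick, Iijima, and Ishii (2023) add that the two occur at the same exponential rate. Cripps, Ely, Mailath, and Samuelson (2013), henceforth CEMS, let a hidden Markov chain drive the signals. They show that a transient state can destroy common learning even when signals have full support. They also give three sufficient conditions. One requires a public signal that reveals the state. The other two require conditionally independent signals whose distributions are well separated, and only one of these allows a reducible chain.

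This paper identifies the obstruction that a reducible chain creates. A long stay in transient states is very unlikely. It can nevertheless be *self-confirming*: agents who see the data it typically produces conclude that it has happened. Each agent is slightly unsure about the dates of the transitions, so higher-order beliefs can travel from ordinary histories to such a stay one period at a time. If the parameter is in doubt there, common learning fails.

Section 3 illustrates this with two examples. Section 4 contains the main result, which allows any number of agents and any number of transient and recurrent classes. Common learning holds if individual errors vanish at a faster exponential rate than the probability of every self-confirming scenario. For almost every specification this threshold is exact. For an irreducible chain it is zero, so the separation and independence hypotheses in Proposition 5 of CEMS can be replaced by individual learning.

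Section 5 gives necessary and sufficient conditions, with no excluded boundary cases, for two classes of reducible chains. Outside these classes, our necessary and sufficient conditions leave a gap when the alternative parameter values are fixed and learning is no faster than the threshold. We also do not claim to subsume the reset and relative-separation results of CEMS (their Propositions 3 and 4).

The closest earlier work is CEMS, and our negative results extend their infection argument, which goes back to Rubinstein (1989). Steiner and Stewart (2011) and Rospuskova, Tamuz, and Zhang (2026) find related failures caused by communication delays and network bottlenecks. Cripps (2024) treats i.i.d. signals that do not identify the parameter. Our proofs use the evident events of Monderer and Samet (1989), represent iterated beliefs by a Markov chain as in Samet (1998), and bound the mass of an infected set in the spirit of Kajii and Morris (1997). The main analytic tool is hypercontractivity (Ahlswede and Gács, 1976).

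## 2 Common Learning

### 2.1 The Model

A parameter is drawn from a finite set $\Theta$ according to a full-support prior. Agents $\ell=1,\dots,m$, where $m\ge2$, observe private signals in periods $0,1,\dots$. The first $t$ signals of agent $\ell$ form his history $h_{\ell t}$, written $h_\ell$ when $t$ is understood. We write $P$ for the prior law and $P^\theta$ for the law given $\theta$.

Throughout, we fix one value $\theta$ and ask whether it is commonly learned. Under $\theta$, a hidden chain moves on a finite set $X$ with initial distribution $\iota$ and transition matrix $\pi$. States that are never visited are deleted. Given the hidden path, signal profiles are independent across periods, with distribution $\phi^x$ in state $x$. They may be correlated across agents.

**Assumption 1 (Full Support)** *There are finite sets $Z_\ell$, each with at least two elements, such that every $\phi^x$ has support $Z=Z_1\times\dots\times Z_m$.*

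A *regime* is a communicating class of $\pi$ that contains a cycle (a self-loop counts). Let $\mathcal K$ be the set of regimes. Write $K\preceq M$ if $M$ equals $K$ or can be reached from $K$. A regime is *closed* if it cannot be left, and *transient* otherwise.

**Assumption 2 (Aperiodicity)** *Every regime is aperiodic.*

Both assumptions are maintained. Unless stated otherwise, the other parameter values may generate arbitrary signal processes, on finite sets that may be larger than the $Z_\ell$.

### 2.2 Individual and Common Learning

Let $B^q_t(F)$ be the event that every agent assigns probability at least $q$ to $F$ at date $t$, and let $C_t^q(F)=\bigcap_{n\ge1}[B_t^q]^n(F)$. An event $F$ is *$q$-evident* if $F\subset B^q_t(F)$. By Monderer and Samet (1989), $C_t^q(\theta)$ is the largest $q$-evident event contained in $B^q_t(\theta)$.

Define the probability of an individual error and the *speed of individual learning* by

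$$w_t(q)=\max_\ell P^\theta\big(P(\theta\mid h_{\ell t})<q\big),\qquad \lambda=\inf_{q\in(0,1)}\ \liminf_{t\to\infty}\ -\frac1t\log w_t(q).$$

**Definition 1 (Learning)** *The agents* individually learn *$\theta$ if $w_t(q)\to0$ for every $q<1$. They* commonly learn *$\theta$ if, for every $q<1$, $P^\theta(C^q_t(\theta))>q$ for all large $t$. They do so* at full speed *if, in addition, there is a constant $C$ such that for every $q<1$ and all large $t$,*

$$1-P^\theta(C_t^q(\theta))\le C\,w_t(\sqrt q).$$

The left side is at least $w_t(q)$. At full speed, therefore, common learning has the same exponent $\lambda$ as individual learning.

We write $H(\cdot\|\cdot)$ for relative entropy.

## 3 Two Examples

The first example is the full-support noisy clock of CEMS (their Section 3). There are two agents, two parameter values in $[0,1]$, and signals $a,b,c$. The chain starts in $x^0$ and stays there with probability $1-2\zeta$, where $0<\zeta<1/2$. On leaving, it spends one period in $x^1$ or $x^2$, with equal probabilities, and is then absorbed in $x^3$.

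In each period, with probability $9\varepsilon\in(0,1)$, the signal pair is uniform. Otherwise, agent $\ell$ sees $a$ in states $x^0$ and $x^\ell$, and in the other states independently sees $b$ with probability $\theta$ and $c$ with probability $1-\theta$. An agent's signal distributions in $x^0$ and $x^3$ are thus

$$\psi_{\rm early}=(1-6\varepsilon,\,3\varepsilon,\,3\varepsilon),\qquad \psi^\theta_{\rm late}=\big(3\varepsilon,\ 3\varepsilon+(1-9\varepsilon)\theta,\ 3\varepsilon+(1-9\varepsilon)(1-\theta)\big).$$

CEMS show that common learning fails for small $\varepsilon$. Propositions 3 and 4 give the complete answer: $\theta$ is commonly learned if and only if

$$-\log(1-2\zeta)\ \ge\ H(\psi_{\rm early}\|\psi^\theta_{\rm late}).\tag{1}$$

The left side is the prior cost of one more period in $x^0$. The right side is the evidence that such a period typically supplies. Infection occurs exactly when the evidence exceeds the cost.

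In the second example, two agents receive binary signals that are independent given the state. Under $\theta$, the initial state is retained with probability $e^{-c}$, where $c>0$, and is otherwise replaced by an absorbing state. Signal 1 has probability $1/2$ in the initial state and $1/10$ in the absorbing state. Under the only alternative, it always has probability $3/5$. By the same propositions, $\theta$ fails to be commonly learned exactly when

$$\tfrac12\log\tfrac{25}{24}\ \le\ c\ <\ \log\tfrac53 .\tag{2}$$

Common learning is therefore not monotone in the speed of absorption. It can also fail when the convex hulls of the two parameters' signal distributions are disjoint.

## 4 Scenarios: A Threshold for Common Learning

### 4.1 Self-Confirming Scenarios and Common Learning

For a regime $K$, let $e^{-c(K)}$ be the Perron eigenvalue of $\pi$ restricted to $K$, and let $v$ be a positive right eigenvector. The *escape rate* $c(K)$ is zero if $K$ is closed and positive otherwise. The chain conditioned to remain in $K$ has transition matrix

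$$\hat\pi^K_{xx'}=e^{c(K)}\pi_{xx'}v_{x'}/v_x .$$

Let $\mu_K$ be the law of the signals when the hidden chain is stationary with this matrix, and let $\mu^t_{K\ell}$ be the induced law of $h_{\ell t}$. Define

$$d_\ell(K,M)=\lim_{t\to\infty}\frac1tH(\mu^t_{K\ell}\|\mu^t_{M\ell}),\qquad \Delta_\ell(K,M)=d_\ell(K,M)+c(M)-c(K).\tag{3}$$

The limit exists by Lemma 2 below. For single-state regimes it is the relative entropy of the two one-period signal distributions. The number $\Delta_\ell(K,M)$ is the rate at which agent $\ell$'s log odds of $K$ against $M$ grow when his data come from $K$.

A *scenario* consists of distinct regimes $K_1\preceq\dots\preceq K_r$ and weights $a_k\ge0$ that sum to one. It describes a chain that spends a fraction $a_k$ of the time in $K_k$. Its *cost* is $\sum_ka_kc(K_k)$. An *explanation* is any list of regimes $M_1\preceq\dots\preceq M_r$, with repetitions allowed.

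**Definition 2 (Self-Confirmation)** *A scenario is* self-confirming *for agent $\ell$ if*

$$\sum_k a_k\Delta_\ell(K_k,M_k)\ge0\tag{4}$$

*for every explanation. It is* strictly *self-confirming if (4) is strict for every explanation other than $(K_1,\dots,K_r)$.*

Let $\overline\kappa$ be the largest cost of a scenario that is self-confirming for at least two agents. For a given list of regimes and pair of agents, this is a linear program in the weights. A single closed regime is always self-confirming, so $\overline\kappa$ is well defined.

Let $\underline\kappa\le\overline\kappa$ be the supremum of the costs of scenarios that are strictly self-confirming for at least two agents, or zero if there are none. Both numbers depend only on the process under $\theta$.

**Proposition 1**

1. *If $\lambda>\overline\kappa$, or if $\overline\kappa=0$ and the agents individually learn $\theta$, then they commonly learn $\theta$ at full speed.*
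2. *If $0<\lambda_0<\underline\kappa$, there is a finite hidden Markov alternative $\theta'$, using one additional signal, with the following property. For $\Theta=\{\theta,\theta'\}$, both values are individually learned and $\lambda\ge\lambda_0$, but $\theta$ is not commonly learned. If the requirement $\lambda\ge\lambda_0$ is dropped, $\theta'$ can be chosen to satisfy Assumptions 1 and 2 with the same $Z$.*
3. *Fix $\iota$ and the pattern of zeros in $\pi$. Then $\underline\kappa=\overline\kappa$ for Lebesgue almost every $(\pi,\phi)$.*

In particular, for almost every specification, individual learning of $\theta$ implies common learning against all alternatives if and only if $\overline\kappa=0$.

Part 2 rests on a necessary condition that holds for every $\Theta$. A *regime path* is a sequence of regimes $\sigma=(\sigma_0\preceq\dots\preceq\sigma_{t-1})$, with cost $c(\sigma)=\sum_sc(\sigma_s)$. Its *runs* are the maximal intervals on which it is constant. Under the law $\mu_\sigma$, with expectation $E_\sigma$, the signals in different runs are independent, and those in a run of $K$ have law $\mu_K$.

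Agent $\ell$ *learns $\theta$ along* a sequence of paths $(\sigma^t)$, one for each length $t$, if $P(\theta\mid h_{\ell t})\to1$ in $\mu_{\sigma^t}$-probability. A scenario defines such a sequence: its first $k$ regimes occupy the first $\lfloor(a_1+\dots+a_k)t\rfloor$ periods.

**Proposition 2** *If the agents commonly learn $\theta$, then every agent learns $\theta$ along every scenario that is strictly self-confirming for at least two agents.*

Proposition 1.3 is proved in Appendix A.4. The rest of this section proves the other statements.

### 4.2 Proof of Propositions 1 and 2: Preliminary Considerations

The letters $C$ and $\delta$ denote positive constants that may change from line to line. They never depend on $t$, on paths, or on histories. We write $A\asymp B$ for $A/C\le B\le CA$. We identify a set of histories of one agent with the event that his history lies in it. Lemmas 1–3 are proved in the Appendix.

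#### 4.2.1 Regime Paths

**Lemma 1** *(i) For all finite strings $z,z'$ of signal profiles, $\mu_K(zz')\asymp\mu_K(z)\mu_K(z')$. (ii) For $z\in Z^t$, $P^\theta(z)\asymp\sum_\sigma e^{-c(\sigma)}\mu_\sigma(z)$.*

Let $R$ be the probability distribution on pairs $(\sigma,z)$ proportional to $e^{-c(\sigma)}\mu_\sigma(z)$. By (ii), $R(\sigma)\asymp e^{-c(\sigma)}$. Moreover, probabilities and conditional probabilities of signal events under $R$ and $P^\theta$ agree up to constant factors.

Suppose the periods are cut into a bounded number of intervals, on each of which $\sigma$ is constant. By (i), $\mu_\sigma$ is comparable to the product of its marginals on these intervals. We call this *factorization*. It also holds for the signals of any subset of the agents. With full support, it gives

$$\mu_\sigma\le C^n\mu_{\sigma'}\quad\text{if $\sigma$ and $\sigma'$ differ in $n$ periods.}\tag{5}$$

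Let $n_\ell(\sigma,\sigma')$ count the periods in which $\sigma_s\ne\sigma'_s$, omitting those in which both regimes are closed and $d_\ell(\sigma_s,\sigma'_s)=0$. A path of length $t$ is determined by the time it spends in each transient regime and by its closed regime, if it has one. Hence

$$\#\{\sigma:c(\sigma)\le n\}\ \text{ and }\ \#\{\sigma':n_\ell(\sigma,\sigma')\le n\}\ \text{ are at most }C(1+n)^{|\mathcal K|}.\tag{6}$$

#### 4.2.2 Posterior Beliefs

Fix an agent $\ell$, paths $\sigma,\sigma'$, and a set $I$ of periods that is a union of at most $2|\mathcal K|$ intervals. Cut $I$ into maximal intervals $J$ on which $(\sigma_s,\sigma'_s)$ equals a fixed pair $(K_J,M_J)$. For a history $y$ of agent $\ell$, put

$$S_I(y)=\sum_J\Big[\log\frac{\mu_{K_J}(y_J)}{\mu_{M_J}(y_J)}+|J|\big(c(M_J)-c(K_J)\big)\Big].$$

Let $d_I$ and $\Delta_I$ be the sums of $d_\ell(\sigma_s,\sigma'_s)$ and $\Delta_\ell(\sigma_s,\sigma'_s)$ over $s\in I$. When $I$ contains all periods, we write $S$, $d_\ell(\sigma,\sigma')$, and $\Delta_\ell(\sigma,\sigma')$. Factorization gives

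$$R(\sigma\mid y)/R(\sigma'\mid y)\asymp e^{S(y)}.\tag{7}$$

**Lemma 2** *The limit in (3) exists, and it is zero only if $\mu_K$ and $\mu_M$ give agent $\ell$'s signals the same law. For every $\varepsilon>0$ there are $\beta\in(0,1]$ and $C$ such that, for all $\ell,\sigma,\sigma',I$ and both signs,*

$$E_\sigma\exp\{\pm\beta(S_I-\Delta_I)\}\le C\exp(\beta\varepsilon d_I).$$

#### 4.2.3 Correlation between Agents

**Lemma 3** *There is $p\in(1,2)$ such that, for all $t$, $\sigma$, agents $i\ne j$, and nonnegative functions $f,g$,*

$$E_\sigma[f(h_i)g(h_j)]\le\|f\|_p\|g\|_p,$$

*where the norms are taken under $\mu_\sigma$.*

Put $\gamma=1/p-1/2>0$. Hölder's inequality then gives

$$E_\sigma[f(h_i)g(h_j)]\le\mu_\sigma(f>0)^\gamma\,\|f\|_2\|g\|_2 .\tag{8}$$

### 4.3 Proof of Proposition 1.1: Common Learning

#### 4.3.1 The Sequence of Events

Let $\mathcal Y$ be the disjoint union of the sets $Z_\ell^t$. For $A\subset\mathcal Y$, write $A_\ell$ for agent $\ell$'s part of $A$, and put $\bar R(A)=\sum_\ell R(A_\ell)$.

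Define a Markov operator $T$ on $\mathcal Y$ as follows. From a history $y$ of one agent, choose another agent uniformly, and draw his history from $R(\cdot\mid y)$. In the inner product of $L^2(\bar R)$,

$$\langle f,Tg\rangle=\frac1{m-1}\sum_{i\ne j}\sum_\sigma R(\sigma)E_\sigma[f(h_i)g(h_j)].\tag{9}$$

Fix $q\in(0,1)$ and a small $\eta>0$. Define

$$G^0=\{y:P(\theta\mid y)<\sqrt q\},\qquad G^{k+1}=G^0\cup\{y:T1_{G^k}(y)>\eta\}.$$

These sets increase to a set $G$ of *infected* histories. Since $T1_{G^k}>\eta$ on $G^k\setminus G^0$,

$$\eta\big(\bar R(G^k)-\bar R(G^0)\big)\le\langle1_{G^k},T1_{G^k}\rangle.\tag{10}$$

Let $F_t$ be the event that $h_\ell\in Z_\ell^t\setminus G_\ell$ for every $\ell$.

#### 4.3.2 The Parameter is Learned and the Event is $q$-Evident

If $y\in\mathcal Y\setminus G$, then $P(\theta\mid y)\ge\sqrt q$ and $R(F_t\mid y)\ge1-(m-1)\eta$. Hence $P^\theta(F_t\mid y)\ge1-C\eta$. Choose $\eta$, independently of $t$, so that $1-C\eta\ge\sqrt q$. Then $P(F_t\mid y)\ge q$.

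Thus $F_t$ is $q$-evident and contained in $B^q_t(\theta)$, so

$$1-P^\theta(C_t^q(\theta))\le C\bar R(G).$$

Also $\bar R(G^0)\le Cw_t(\sqrt q)$. Given individual learning, common learning at full speed therefore follows once we show that, for large $t$,

$$\bar R(G)\le2\bar R(G^0).\tag{11}$$

#### 4.3.3 The Event is Likely

The next lemma says that sufficiently rare events of two agents seldom occur together.

**Lemma 4** *Suppose $\kappa>\overline\kappa$ or $\kappa=\overline\kappa=0$. For every $\eta'>0$ there is $\varepsilon>0$ with the following property. For all $t$, agents $i\ne j$, and sets $A\subset Z_i^t$, $B\subset Z_j^t$ with $R(A)+R(B)\le\varepsilon e^{-\kappa t}$,*

$$R(A\cap B)\le\eta'\big(R(A)+R(B)\big).$$

**Proof.** *Step 1.* We find $N$ such that each path with $c(\sigma)>\kappa t+N$ can be assigned an agent $\ell(\sigma)\in\{i,j\}$ and a set $U_\sigma$ of his histories satisfying

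$$\mu_\sigma(U_\sigma)^\gamma\le\frac{\eta'}2,\qquad \sum_{\sigma:\ \ell(\sigma)=\ell,\ y\notin U_\sigma}R(\sigma\mid y)\le\frac{\eta'}2\quad\text{for all $\ell$ and }y\in Z_\ell^t.\tag{12}$$

Fix a list $K_1,\dots,K_r$. For weights $a$, let $g(a)\ge0$ be the maximum of $-\sum_ka_k\Delta_\ell(K_k,M_k)$ over explanations and $\ell\in\{i,j\}$. Where $g(a)=0$, the cost is at most $\overline\kappa$.

Divide the simplex of weights into finitely many polytopes on which $g$ is linear. For small $\delta>0$, the inequality

$$g(a)\ge\delta\Big(\sum_ka_kc(K_k)-\overline\kappa\Big)$$

holds at every vertex, and hence everywhere. One $\delta$ serves for all lists.

Apply this to the run lengths of $\sigma$ divided by $t$. When $c(\sigma)>\kappa t$, the hypothesis on $\kappa$ makes $c(\sigma)-\overline\kappa t$ at least a fixed positive fraction of $c(\sigma)$. After reducing $\delta$, we obtain an agent $\ell=\ell(\sigma)$ and a path $\sigma'$ with

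$$\Delta_\ell(\sigma,\sigma')\le-\delta c(\sigma).$$

It follows that $d_\ell(\sigma,\sigma')\le c(\sigma)$.

Let $U_\sigma=\{y:R(\sigma\mid y)>e^{-\delta c(\sigma)/2}\}$. On $U_\sigma$, (7) gives $S-\Delta_\ell(\sigma,\sigma')\ge\delta c(\sigma)/2-C$. Lemma 2, with tolerance $\delta/4$, and Markov's inequality yield

$$\mu_\sigma(U_\sigma)\le Ce^{-\beta\delta c(\sigma)/4}.$$

The sum in (12) is at most $\sum_{c(\sigma)>N}e^{-\delta c(\sigma)/2}$. By (6), both requirements hold for large $N$.

*Step 2.* For each remaining path, $\mu_\sigma(A)\le R(A)/R(\sigma)\le C\varepsilon e^N$. Choose $\varepsilon$ so that $(C\varepsilon e^N)^\gamma\le\eta'/2$, and put $U_\sigma=A$ for these paths. For every path, (8) now gives

$$\mu_\sigma(A\cap B\cap U_\sigma)\le\frac{\eta'}2\big(\mu_\sigma(A)+\mu_\sigma(B)\big).$$

Averaging over $\sigma$ bounds this part of $R(A\cap B)$ by $\frac{\eta'}2(R(A)+R(B))$.

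The part outside $U_\sigma$ involves only the paths of Step 1. By (12), those assigned to $i$ contribute at most $\frac{\eta'}2R(A)$, and those assigned to $j$ at most $\frac{\eta'}2R(B)$. ∎

To finish, take $\kappa\in(\overline\kappa,\lambda)$ in the first case of Proposition 1.1, and $\kappa=0$ in the second. Apply Lemma 4 with $\eta'=\eta/4$. For large $t$,

$$(1+2/\eta)\bar R(G^0)\le\varepsilon e^{-\kappa t}.$$

Suppose $\bar R(G^k)\le2\bar R(G^0)$. Since $T$ preserves $\bar R$, Markov's inequality gives

$$\bar R(G^{k+1})\le\bar R(G^0)+\bar R(G^k)/\eta\le\varepsilon e^{-\kappa t}.$$

Lemma 4 and (9) then give $\langle1_{G^{k+1}},T1_{G^{k+1}}\rangle\le\frac\eta2\bar R(G^{k+1})$. By (10), $\bar R(G^{k+1})\le2\bar R(G^0)$. Induction proves (11). ∎

### 4.4 Proof of Propositions 2 and 1.2: Infection

Call a family of regime paths, of varying lengths, *clear* to agent $\ell$ if there are $\delta>0$ and $C$ such that

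$$\Delta_\ell(\sigma,\sigma')\ge\delta\,n_\ell(\sigma,\sigma')-C$$

for every $\sigma$ in the family and every path $\sigma'$ of the same length. On such a family, the agent typically gives the true path non-negligible probability.

**Lemma 5** *If a family is clear to $\ell$, there are $\beta\in(0,1]$ and $C$ such that $E_\sigma[R(\sigma\mid h_\ell)^{-\beta}]\le C$ on the family. A common $\beta$ can be used for all agents to whom it is clear.*

**Proof.** We have $d_\ell(\sigma,\sigma')\le Cn_\ell(\sigma,\sigma')$. By (7) and Lemma 2 with small $\varepsilon$,

$$E_\sigma\big[\big(R(\sigma'\mid h_\ell)/R(\sigma\mid h_\ell)\big)^\beta\big]\le Ce^{-\beta\delta n_\ell(\sigma,\sigma')/2}.$$

Sum over $\sigma'$, using (6) and the subadditivity of $x\mapsto x^\beta$. ∎

**Lemma 6** *For each $t$, let $\sigma^{t,0},\dots,\sigma^{t,t}$ be paths of length $t$. Suppose $\sigma^{t,0}$ is constant at a closed regime, successive paths differ in a bounded number of periods, and the whole family is clear to two agents $i,j$. If $\theta$ is commonly learned, then every agent learns $\theta$ along $(\sigma^{t,t})$.*

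**Proof.** Take $q\ge1/2$. The constants below do not depend on $q$. Let $A_\ell\subset Z_\ell^t$ consist of the histories at which $\ell$ assigns probability less than $q$ to $\theta$ or to $C_t^q(\theta)$. Each event $A_\ell$ is disjoint from $C_t^q(\theta)$.

For $y\in Z_i^t\setminus A_i$, we thus have $P^\theta(A_\ell\mid y)\le(1-q)/q$, and so

$$\mu_\sigma(A_\ell\mid y)\le\frac{R(A_\ell\mid y)}{R(\sigma\mid y)}\le\frac{C(1-q)}{R(\sigma\mid y)}.$$

The same holds with $j$ in place of $i$. A probability is at most its $\beta$th power. Lemma 5 therefore gives, for every $\ell$ and every $\sigma$ in the family,

$$\mu_\sigma(A_\ell\setminus A_i),\ \mu_\sigma(A_\ell\setminus A_j)\ \le\ \tau:=C(1-q)^\beta.\tag{13}$$

Put $v(\sigma)=\max\{\mu_\sigma(A_i),\mu_\sigma(A_j)\}$. By (13) and Lemma 3,

$$v(\sigma)\le\tau+\mu_\sigma(A_i\cap A_j)\le\tau+v(\sigma)^{2/p}.$$

Define $v_0$ by $v_0^{2/p-1}=1/2$. Then $v(\sigma)\le v_0$ implies $v(\sigma)\le2\tau$.

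By (5), $v(\sigma^{t,n+1})\le C_0v(\sigma^{t,n})$ for a constant $C_0$. Since $R(\sigma^{t,0})\ge1/C$, common learning gives $v(\sigma^{t,0})\le C(1-q)$ for large $t$. Take $q$ so close to one that both $C(1-q)$ and $2C_0\tau$ are below $v_0$. Induction on $n$ gives $v(\sigma^{t,t})\le2\tau$.

By (13), $\mu_{\sigma^{t,t}}(P(\theta\mid h_\ell)<q)\le3\tau$ for every $\ell$ and all large $t$. Letting $q\to1$ proves the lemma. ∎

**Proof of Proposition 2.** A strictly self-confirming scenario has positive weights, since replacing a regime of weight zero by a neighbor produces a tie in (4). Choose a closed regime $L\succeq K_r$. Let $\sigma^{t,n}$ consist of the scenario's path of length $n$, followed by $t-n$ periods of $L$. Successive paths differ in at most $r$ periods.

We check that this family is clear to each of the two agents. Fix such an agent $\ell$ and a path $\sigma'$. In the last $t-n$ periods, $\Delta_\ell(L,\sigma'_s)=d_\ell(L,\sigma'_s)+c(\sigma'_s)$ is nonnegative, and it is positive in every period counted by $n_\ell$.

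If $n$ is so small that one of the $r$ regimes is missing, the first $n$ periods contribute a bounded amount. Otherwise, draw a period uniformly from each of their $r$ runs, and let $M_k$ be the value of $\sigma'$ at the $k$th draw. Then $(M_k)$ is a random explanation. By strictness, the first $n$ periods contribute at least

$$n\,E\sum_ka_k\Delta_\ell(K_k,M_k)-C\ \ge\ \delta n\Pr\big((M_k)\ne(K_k)\big)-C.$$

The number of these periods in which the two paths differ is at most $n\Pr((M_k)\ne(K_k))$. So the family is clear, and Lemma 6 applies. ∎

**Proof of Proposition 1.2.** Take a scenario of cost $c>\lambda_0$ that is strictly self-confirming for agents $i$ and $j$. Choose $\varepsilon>0$ with $e^{-\lambda_0}(1-\varepsilon)>e^{-c}$.

The hidden states of $\theta'$ are copies of the states in $K_1\cup\dots\cup K_r$, with unchanged signal distributions, and an absorbing state $*$. The chain starts at a uniformly chosen copy. In each period it moves to $*$ with probability $1-e^{-\lambda_0}$. Otherwise it follows the current $\hat\pi^{K_k}$ with probability $1-\varepsilon$, and jumps to a uniformly chosen copy with probability $\varepsilon$.

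For the scenario's path $\sigma$ of length $t$ and $y\in Z_i^t$,

$$P^{\theta'}(y)\ge\frac1C\big(e^{-\lambda_0}(1-\varepsilon)\big)^t\mu_\sigma(y),\qquad P^\theta(y)\le\frac{Ce^{-ct}\mu_\sigma(y)}{R(\sigma\mid y)}.$$

By Lemma 5 and the preceding proof, $1/R(\sigma\mid y)$ is bounded in $\mu_\sigma$-probability. Agent $i$'s posterior on $\theta$ therefore tends to zero along the scenario. By Proposition 2, $\theta$ is not commonly learned, whatever signals $*$ emits.

First let $*$ send every agent a new signal. Then $\theta'$ is eventually revealed when it is true. Also

$$E^\theta\big[P^{\theta'}(h_\ell)/P^\theta(h_\ell)\big]=P^{\theta'}(h_\ell\in Z_\ell^t)=e^{-\lambda_0(t-1)}.$$

Markov's inequality gives $\lambda\ge\lambda_0$.

Alternatively, give $*$ a full-support distribution on $Z$ whose marginal for each agent differs from his one-period marginal in every closed regime of $\theta$. Each agent's limiting signal frequencies then reveal the parameter. Martingale convergence gives individual learning. ∎

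## 5 Persistence: Necessary and Sufficient Conditions for Common Learning

### 5.1 Persistent Regimes and Common Learning

Proposition 1 uses only the speed at which the alternatives are rejected. For the following class of chains, we can say exactly which alternatives prevent common learning.

**Definition 3 (Persistence)** *The process under $\theta$ is* persistent *if $\Delta_\ell(K,M)>0$ for every agent $\ell$ and all distinct $K,M\in\mathcal K$.*

This holds, for example, if every escape rate is smaller than every divergence $d_\ell(K,M)$ between distinct regimes.

**Proposition 3** *If the process under $\theta$ is persistent, the following are equivalent.*

1. *The agents commonly learn $\theta$.*
2. *They commonly learn $\theta$ at full speed.*
3. *Every agent learns $\theta$ along every sequence of regime paths.*

*If the other parameter values also generate hidden Markov processes satisfying Assumptions 1 and 2 with the same $Z$, these are equivalent to:*

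4. *For every agent $\ell$, every regime $K$ of $\theta$, and every regime $M$ of any other parameter value,*
$$c(K)<c(M)+d_\ell(K,M).$$

### 5.2 Proof of Proposition 3

Statement 2 implies statement 1. Under persistence, the family of all paths is clear to every agent. Any path can be turned into a constant closed path by overwriting its periods one at a time, from the end, with a closed regime reachable from its last regime. Lemma 6 thus shows that 1 implies 3.

#### 5.2.1 Iterated Beliefs about the Path

To show that 3 implies 2, we bound the infected set under all the laws $\mu_\sigma$ at once. This requires control of how far iterated beliefs move the dates of regime changes.

Fix $\sigma$, and draw the history $Y_0$ of a given agent from $\mu_\sigma$. At step $n\ge1$, draw a path $\sigma^{(n)}$ from $R(\cdot\mid Y_{n-1})$. Then choose another agent uniformly and draw his history $Y_n$ from $\mu_{\sigma^{(n)}}(\cdot\mid Y_{n-1})$. The sequence $(Y_n)$ has transition operator $T$.

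Let $W_n$ be the set of periods in which at least one of $\sigma^{(1)},\dots,\sigma^{(n)}$ differs from $\sigma$. For $A\subset\mathcal Y$, put $\mu^*(A)=\max_{\sigma,\ell}\mu_\sigma(A_\ell)$. The following lemma is proved in Appendix A.5.

**Lemma 7** *Under persistence, there is $\alpha>0$, independent of $n$, such that for all $n\ge1$, $r\ge0$, and $A\subset\mathcal Y$,*

$$\Pr(|W_n|>r)\le C_ne^{-\alpha r},\qquad\Pr(|W_n|\le r,\ Y_n\in A)\le C_{n,r}\,\mu^*(A).$$

*The constants do not depend on $t$, $\sigma$, or the initial agent.*

#### 5.2.2 The Event is Likely

Use the sets $G^k$ of Section 4.3, with the same $\eta$. Statement 3 gives $\mu^*(G^0)\to0$, which implies individual learning. By Lemma 7, for fixed $N$,

$$\Pr(Y_n\in G^0\text{ for some }0\le n\le N)\to0\quad\text{as }t\to\infty,\tag{14}$$

uniformly in $\sigma$ and the initial agent.

Suppose $\mu^*(G^k)\le u<1$, and let $T_kg=T(1_{G^k}g)$. By (8), (9), and the Cauchy–Schwarz inequality, the norm of $T_k$ on $L^2(\bar R)$ satisfies

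$$\|T_k\|\le u^\gamma.\tag{15}$$

Let $f$ be the density of $Y_0$ with respect to $\bar R$. Since $f\le1/R(\sigma)$, we have $\|f\|^2\le1/R(\sigma)$. Let $V$ be the set of paths that differ from $\sigma$ in at most $r$ periods, and put $g(y)=R(V\mid y)$. By (6), there is a constant $b$ with

$$\|g\|^2\le mR(V)\le Ce^{2br}R(\sigma).$$

Consequently,

$$\Pr(Y_1,\dots,Y_N\in G^k,\ \sigma^{(N+1)}\in V)=\langle f,T_k^Ng\rangle\le Ce^{br}u^{\gamma N}.$$

Fix $N$ with $\gamma N\ge2+2b/\alpha$. This choice does not depend on $u$. Taking $r=(2/\alpha)\log(1/u)$ and using Lemma 7 for the event $\sigma^{(N+1)}\notin V$, we get

$$\Pr(Y_1,\dots,Y_N\in G^k)\le C'u^2,\tag{16}$$

where $C'$ does not depend on $u$, $k$, or $t$.

From any point of $G^{k+1}\setminus G^0$, the next history lies in $G^k$ with probability greater than $\eta$. Thus, starting in $G^{k+1}$, at least one of the events in (14) and (16) occurs with probability at least $\eta^N$. It follows that

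$$\eta^N\mu^*(G^{k+1})\le C'u^2+o(1),$$

where the last term vanishes as $t\to\infty$, uniformly in $k$.

Fix $u$ so small that $C'u\le\eta^N/2$ and $u^\gamma\le\eta/2$. For large $t$, induction gives $\mu^*(G^k)\le u$ for all $k$. Then (10) and (15) give (11), which proves statement 2.

#### 5.2.3 Hidden Markov Alternatives

Lemma 1 applies to each alternative $\theta'$. The proof of Lemma 2 is unchanged when $\sigma'$ is a regime path of $\theta'$. For any path $\sigma$ of $\theta$,

$$P^{\theta'}(y)/P^\theta(y)\le C\sum_{\sigma'}e^{-S(y)},$$

where the sum is over the polynomially many paths of $\theta'$, and $S$ refers to the pair $(\sigma,\sigma')$. Under statement 4, Lemma 2 bounds the $\beta$th moment of each term under $\mu_\sigma$ by $Ce^{-\delta t}$. This gives statement 3.

Conversely, take $\sigma$ constant at $K$ and $\sigma'$ constant at $M$. Then

$$P^{\theta'}(y)/P^\theta(y)\ge R(\sigma\mid y)e^{-S(y)}/C.$$

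By Lemma 5, statement 3 forces $S\to+\infty$ in $\mu_K$-probability. Lemma 2 rules this out if $\Delta_\ell(K,M)<0$, and Lemma A.1 rules it out if $\Delta_\ell(K,M)=0$. ∎

### 5.3 A Single Change of Regime

**Proposition 4** *Suppose there are two agents and $\theta$ has exactly two regimes, a transient regime $K$ and a closed regime $L$.*

1. *If $c(K)\ge\min_\ell d_\ell(K,L)$, then $\theta$ is commonly learned if and only if it is individually learned. Common learning is then at full speed.*
2. *If $c(K)<\min_\ell d_\ell(K,L)$, the process is persistent, so Proposition 3 characterizes common learning.*

**Proof.** Part 2 follows from $\Delta_\ell(L,K)\ge c(K)>0$. If $c(K)>d_\ell(K,L)$ for some $\ell$, then the explanation that uses only $L$ violates (4) for every scenario of positive cost. Hence $\overline\kappa=0$, and Proposition 1.1 applies.

It remains to treat $c(K)=d_\ell(K,L)$ for some $\ell$. We establish (12) with $\kappa=0$, after which the rest of Section 4.3.3 applies unchanged. Let $\sigma[n]$ be the path that spends $n$ periods in $K$. Assign it to agent $\ell$, with

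$$U_{\sigma[n]}=\Big\{y:\sum_{n'\ge n}R(\sigma[n']\mid y)>\eta'/2\Big\}.$$

The second requirement in (12) holds because the sum there is bounded by a tail sum of size at most $\eta'/2$. We need $\mu_{\sigma[n]}(U_{\sigma[n]})\to0$ as $n\to\infty$, uniformly in $t\ge n$.

Since $\Delta_\ell(L,K)>0$, the argument of Lemma 5 bounds a positive moment of $\sum_{n'\ge n}R(\sigma[n']\mid y)/R(\sigma[n]\mid y)$. It therefore suffices to show that $R(\sigma[n]\mid y)\to0$ in probability. By (7),

$$\frac1{R(\sigma[n]\mid y)}\ge\frac1C\sum_{k=1}^ne^{-S_k},\qquad S_k=\log\frac{\mu_K(y^{(k)})}{\mu_L(y^{(k)})}-kc(K),$$

where $y^{(k)}$ consists of the last $k$ signals in the run of $K$.

Extend these signals to the infinite past under $\mu_K$. By Lemma 1(i), the event $\{S_k\to+\infty\}$ is shift invariant, so it has probability zero or one. Lemma A.1 excludes probability one. Hence $\sum_ke^{-S_k}=\infty$ almost surely. The law of the partial sums does not depend on $t$, which gives the required uniformity. ∎

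In the noisy clock, the regime $\{x^0\}$ has the same escape rate and signals under both parameter values. Statement 4 of Proposition 3 therefore fails, and Proposition 4 gives (1). In the second example, the divergence of the initial state from the absorbing state is $\log\frac53$, and its divergence from the alternative is $\frac12\log\frac{25}{24}$. This gives (2).

## A Appendix: Proofs

### A.1 Regime Paths: Proof of Lemma 1

By aperiodicity, there is $b\ge1$ such that two conditions hold for all $n\ge b$. First, $(\pi^n)_{xx'}>0$ whenever $x\in K$, $x'\in M$, and $K\preceq M$. Second, $(\iota\pi^n)_{x'}>0$ whenever $x'$ lies in a regime.

(i) Given $z$, the law of $z'$ is a mixture of the laws obtained by starting $\hat\pi^K$ at the various states of $K$. These laws are comparable to one another, and hence to $\mu_K$. Indeed, the signal probabilities in the first $b$ periods, and all $b$-step transition probabilities, lie between two positive constants.

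(ii) Both sides are positive, so we may assume $t>b|X|$. Call $x\in X^t$ *feasible* if it has positive probability. Call it *relaxed* if its states lie in regimes that form a regime path, and every transition within a run has positive probability.

Give $x$ the weight $\prod_s\phi^{x_s}(z_s)$ times the product of those $\pi_{x_sx_{s+1}}$ that are positive. The left side of (ii) is comparable to the total weight of the feasible sequences. By the definition of $\hat\pi^K$, the right side is comparable to the total weight of the relaxed sequences.

We map each family into the other. Each map alters only periods within a bounded distance of an endpoint, or of a date at which the *image* changes communicating class. There are at most $|X|$ such dates. So each map changes weights by a bounded factor and has a bounded number of preimages, which proves (ii).

A feasible sequence visits each state outside the regimes at most once. Overwrite each stretch of such states by prolonging an adjacent run within its regime. The result is relaxed.

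Given a relaxed sequence, keep all but the first $b$ periods of each run longer than $b$, and discard the other periods. At least one such run exists, and the discarded stretches have bounded length. A discarded stretch that precedes a kept one has length at least $b$, so it can be refilled with a connecting path of positive probability. Refill a final discarded stretch with any continuation of positive probability. The result is feasible. Successive kept stretches lie in different regimes, so the image changes class between them. ∎

### A.2 Likelihood Ratios: Proof of Lemma 2

Let $\Lambda_n=\log(\mu_K(y)/\mu_M(y))$, where $y$ consists of agent $\ell$'s first $n$ signals, and work under $\mu_K$. Full support gives $|\Lambda_n|\le Cn$. By Lemma 1(i), $\Lambda$ is additive over adjacent intervals up to a bounded error. Hence $E\Lambda_n/n$ has a limit $d=d_\ell(K,M)$, and

$$|E\Lambda_n-nd|\le C.\tag{A.1}$$

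Kingman's (1968) theorem states that an integrable subadditive process over a stationary ergodic sequence, divided by $n$, converges almost surely to the limit of its means divided by $n$. Applied to $\Lambda_n+C$, it gives $\Lambda_n/n\to d$.

If $d=0$, then (A.1) bounds the relative entropies of all finite histories. The law of the agent's infinite history under $\mu_K$ is then absolutely continuous with respect to its law under $\mu_M$. Both laws are stationary and ergodic, so they coincide, and $\Lambda_n\equiv0$.

If $d>0$, fix a sign and put $\psi_n=E\exp\{\pm\beta(\Lambda_n-nd)\}$. Lemma 1(i) gives $\psi_{n+n'}\le C_0\psi_n\psi_{n'}$, with $C_0\ge1$ independent of $\beta\le1$. Choose $b$ with $e^{b\varepsilon d}\ge2C_0$, and set $\beta=b/k$. By bounded convergence, $\psi_k\to1$ as $k\to\infty$. Fix $k\ge b$ with $\psi_k\le2$. Then

$$\psi_n\le C(2C_0)^{n/k}\le Ce^{\beta\varepsilon dn}.$$

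The same $b$ and $k$ can be used for both signs, all agents, and all pairs of regimes. Factorization over the intervals $J$ completes the proof. ∎

### A.3 Hypercontractivity: Proof of Lemma 3

Say that a law $\nu$ of a pair $(y_i,y_j)$ has *constant $p$* if, for every law $Q$ of the pair,

$$H(Q_i\|\nu_i)+H(Q_j\|\nu_j)\le pH(Q\|\nu),\tag{A.2}$$

where subscripts denote marginals. Steps 1, 2, and 4 below are standard; see Ahlswede and Gács (1976) and Carlen and Cordero-Erausquin (2009). Step 3 is related to the entropy factorizations for weakly dependent systems of Caputo, Menz, and Tetali (2015) and Caputo and Parisi (2021).

*Step 1: If every pair has probability at least $\nu_0>0$, then $\nu$ has constant $2-\nu_0/64$.*

Let $f,f_i,f_j$ be the densities of $Q,Q_i,Q_j$. Put

$$D=2H(Q\|\nu)-H(Q_i\|\nu_i)-H(Q_j\|\nu_j)=H(Q\|f_i\nu)+H(Q\|f_j\nu).$$

Relative entropy dominates the sum of squared differences of square roots. So $|\sqrt f-\sqrt{f_i}|$ and $|\sqrt f-\sqrt{f_j}|$ are everywhere at most $\sqrt{D/\nu_0}$.

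Changing one coordinate at a time shows that any two values of $\sqrt f$ differ by at most $4\sqrt{D/\nu_0}$. Since $E_\nu f=1$, the same bound applies to $|\sqrt f-1|$. Therefore

$$H(Q\|\nu)\le E_\nu(f-1)^2\le\frac{16D}{\nu_0}E_\nu(\sqrt f+1)^2\le\frac{64D}{\nu_0}.$$

*Step 2: A product of laws with constant $p$ has constant $p$.*

Expand each term on the left of (A.2) by the chain rule. By convexity, conditioning on the earlier coordinates of both agents can only increase each summand. Apply (A.2) to each factor, and sum by the chain rule again.

*Step 3: The law of two agents' signals over $n$ periods under $\mu_K$ has a constant $p<2$ that does not depend on $n$.*

Number the periods $1,\dots,n$, and let $\nu$ include the hidden states. Extend $Q$ to the hidden states using their $\nu$-conditional law given the signals. This leaves $H:=H(Q\|\nu)$ unchanged.

A *skeleton* consists of the hidden states at the dates in one residue class modulo $b$. We first show that, for a large $b$ independent of $n$ and $Q$, some skeleton has marginal relative entropy $H_0\le H/2$.

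Put $\xi_s=Q(x_s\in\cdot\mid x_{<s})-\nu(x_s\in\cdot\mid x_{<s})$. Pinsker's inequality and the chain rule give $\sum_sE_Q\|\xi_s\|_1^2\le2H$. For a date $u$, let $u'=\max\{u-b,0\}$. Telescoping gives

$$Q(x_u\in\cdot\mid x_{\le u'})-\nu(x_u\in\cdot\mid x_{\le u'})=\sum_{s=u'+1}^uE_Q\big[\xi_s(\hat\pi^K)^{u-s}\mid x_{\le u'}\big].$$

The entries of $\xi_s$ sum to zero, so $\|\xi_s(\hat\pi^K)^k\|_1\le C\rho^k\|\xi_s\|_1$ for some $\rho<1$. For all large $b$, the probabilities $\nu(x_u\mid x_{\le u'})$ have a positive lower bound independent of $b$. Bounding relative entropy by chi-squared divergence and applying Cauchy–Schwarz, we obtain

$$E_QH\big(Q(x_u\in\cdot\mid x_{\le u'})\,\big\|\,\nu(x_u\in\cdot\mid x_{\le u'})\big)\le C\sum_{s\le u}\rho^{u-s}E_Q\|\xi_s\|_1^2,$$

with $C$ independent of $b$.

By the chain rule, convexity, and the Markov property of $\nu$, the relative entropy of a skeleton is at most the sum of the left side over its dates. The relative entropies of the $b$ skeletons thus sum to at most $CH$. For large $b$, one of them satisfies $H_0\le H/2$.

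Cut time after each date of this skeleton. Under $\nu$, given the skeleton, the signals in the resulting blocks are independent. In each block, every pair of strings has probability at least $(\min_{x,z}\phi^x(z))^b$. By Steps 1 and 2, the conditional law has a constant $p_b<2$.

Adjoining the skeleton to each agent's signals can only increase the left side of (A.2). By the chain rule, that side is at most

$$2H_0+p_b(H-H_0)\le(1+p_b/2)H.$$

*Step 4: Conclusion.* By Steps 2 and 3, the laws $\nu$ of $(h_i,h_j)$ under all the $\mu_\sigma$ have a common constant $p\in(1,2)$. If $E_\nu[fg]>0$, take $Q$ proportional to $fg\,\nu$. Then

$$\begin{aligned}\log E_\nu[fg]&=E_Q\log f+E_Q\log g-H(Q\|\nu)\\&\le\tfrac1p\big[E_Q\log f^p-H(Q_i\|\nu_i)\big]+\tfrac1p\big[E_Q\log g^p-H(Q_j\|\nu_j)\big].\end{aligned}$$

By Jensen's inequality, the brackets are at most $\log E_\nu f^p$ and $\log E_\nu g^p$. ∎

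### A.4 Equality of the Thresholds: Proof of Proposition 1.3

If there is no transient regime, both thresholds are zero. Otherwise, we change coordinates so that the escape rates can vary while the divergences stay fixed.

For a transient regime $K$, put $u_x=1/v_x$, and put $g_{xx'}=u_x\pi_{xx'}$ for $x\in K$ and $x'\notin K$. Scale $v$ so that the entries of $g$ sum to one. The rows of $\pi$ indexed by $K$ sum to one exactly when

$$u=\big(\mathrm{Id}-e^{-c(K)}\hat\pi^K\big)^{-1}g\mathbf 1 .$$

Conversely, take any stochastic matrix $\hat\pi^K$ and normalized $g$ with the prescribed patterns of zeros, and any $c(K)>0$. The formula defines a positive $u$, from which these rows of $\pi$ are recovered. This is a smooth bijection with a smooth inverse, so it preserves null sets.

The divergences depend only on $\phi$ and the matrices $\hat\pi^K$. For almost every $\phi$, distinct regimes give each agent distinct one-period marginals. By Lemma 2, $d_\ell(K,M)>0$ then holds for all $K\ne M$. Fix such divergences and a vector $c$ of escape rates.

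Under the rates $sc$, with $s>0$, condition (4) reads

$$\sum_ka_kd_\ell(K_k,M_k)\ge s\sum_ka_k\big(c(K_k)-c(M_k)\big).$$

Deleting regimes of weight zero preserves self-confirmation, because an explanation of the shorter list can be extended by repeating entries. After the deletion, the left side is positive for every explanation other than $(K_k)$. So a scenario that is self-confirming at $s'$ becomes strictly self-confirming at every $s<s'$. Thus

$$\overline\kappa(s'c)/s'\le\underline\kappa(sc)/s\le\overline\kappa(sc)/s\qquad(s<s').$$

The function $\overline\kappa(sc)/s$ is therefore monotone, and the thresholds agree wherever it is continuous. The exceptional vectors of escape rates meet each ray in a countable set.

The exceptional set is measurable: the thresholds are semialgebraic functions of the escape rates and divergences, and the divergences are pointwise limits of continuous functions. Fubini's theorem completes the proof. ∎

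### A.5 Iterated Beliefs: Proof of Lemma 7

Condition on the sequence of agents, and fix a sequence of paths $\sigma^{(1)},\sigma^{(2)},\dots$. Within a run of $\sigma$, any regime path agrees with $\sigma$ on an interval, possibly empty. So the periods of that run outside $W_n$ form an interval, which we call *surviving*.

Let $O_n$ be the complement of $W_n$, and put $I=W_n\setminus W_{n-1}$, where $W_0=\varnothing$. The set $I$ is a union of at most $2|\mathcal K|$ intervals. Call step $n$ *exceptional* if it empties a nonempty surviving interval. At most $|\mathcal K|$ steps are exceptional.

Suppose step $n$ is not exceptional. Let $\tilde\sigma$ equal $\sigma$ on $O_{n-1}$ and $\sigma^{(n)}$ elsewhere. It arises from $\sigma^{(n)}$ by overwriting each old surviving interval with a value that $\sigma^{(n)}$ takes in that interval. Hence $\tilde\sigma$ is a regime path. It differs from $\sigma^{(n)}$ exactly on $I$, so factorization gives

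$$R(\sigma^{(n)}\mid y)\le R(\sigma^{(n)}\mid y)/R(\tilde\sigma\mid y)\le Ce^{-S_I(y)},$$

where $S_I$ refers to the pair $(\sigma,\sigma^{(n)})$. At an exceptional step, comparison with $\sigma$ instead gives the bound $Ce^{-S_I(y)+C|W_{n-1}|}$.

In either case, let $\psi(y_I)$ be the smaller of the bound and one. By persistence, $\Delta_I\ge\delta|I|$. Since $\min\{1,x\}\le x^\beta$, Lemma 2 gives constants $\alpha_0>0$ and $C_1$ such that $E_\sigma\psi\le Ce^{-\alpha_0k_n}$, where

$$k_n=\begin{cases}(|I|-C_1|W_{n-1}|)^+&\text{at an exceptional step,}\\ |I|&\text{otherwise.}\end{cases}$$

We claim that, for every history $y$ of the agent at step $n$,

$$\Pr\big(\sigma^{(1)},\dots,\sigma^{(n)},\ Y_n=y\text{ on }O_n\big)\le C^ne^{-\alpha_0(k_1+\dots+k_n)}\mu_\sigma(y_{O_n}).\tag{A.3}$$

This holds for $n=0$. By factorization, the law of two agents' histories under $\mu_{\sigma^{(n)}}$ is comparable to the product of their $\mu_\sigma$-law on $O_n$ and some law on $W_n$. Given $Y_{n-1}=y'$, the probability of drawing $\sigma^{(n)}$ and then a history equal to $y$ on $O_n$ is therefore at most

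$$C\psi(y'_I)\,\mu_\sigma(y_{O_n}\mid y'_{O_n}).$$

This bound depends on $y'$ only through $O_{n-1}=I\cup O_n$. Integrate it using (A.3) for $n-1$ and the factorization $\mu_\sigma(y'_{O_{n-1}})\le C\mu_\sigma(y'_I)\mu_\sigma(y'_{O_n})$. The result is (A.3) for $n$.

From the definition of $k_n$,

$$|W_n|\le(1+C_1)^{|\mathcal K|}(k_1+\dots+k_n).$$

Put $\alpha=\frac12\alpha_0(1+C_1)^{-|\mathcal K|}$. Summing (A.3) over the values on $O_n$ shows that each sequence of $n$ paths has probability at most $C^ne^{-2\alpha|W_n|}$. By (6), for fixed $n$, the number of sequences with $|W_n|=w$ is bounded by a polynomial in $w$. This proves the first inequality of the lemma.

The second follows from (A.3) and the same count, because full support gives $\mu_\sigma(y_{O_n})\le C^{|W_n|}\mu_\sigma(y)$. ∎

### A.6 Ties

**Lemma A.1** *Suppose $\Delta_\ell(K,M)=0$. With $\Lambda_n$ as in Appendix A.2, let $S_n=\Lambda_n+n(c(M)-c(K))$. Then $S_n$ does not tend to $+\infty$ in $\mu_K$-probability.*

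**Proof.** We use a doubling argument of the kind in Ibragimov (1962). By (A.1), $ES_n$ is bounded. Put $V_n=S_n-ES_n$.

From date $n$, run an independent stationary copy of the process until its hidden state meets the original one, and let it follow the original states and signals afterwards. The copy is stationary and independent of the first $n$ periods. By aperiodicity, the meeting time has a geometric tail.

Changing one signal changes $\Lambda_n$ by a bounded amount. Together with Lemma 1(i), this gives $V_{2n}=V_n+V_n'+\xi$, where $V'_n$ is an independent copy of $V_n$ and $\|\xi\|_4\le C$. Hence

$$\big|\,\|V_{2n}\|_2-\sqrt2\,\|V_n\|_2\big|\le C,\qquad\|V_{2n}\|_4\le2^{1/4}\|V_n\|_4+6^{1/4}\|V_n\|_2+C.$$

Restrict $n$ to powers of two. Iterating these inequalities gives $\|V_n\|_2\le C\sqrt n$ and then $\|V_n\|_4\le C\sqrt n$. The first inequality also shows that either $\|V_n\|_2$ is bounded or $\|V_n\|_2\ge\delta\sqrt n$ for large $n$.

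In the bounded case, $S_n$ is bounded in probability along this subsequence. In the other case, $EV_n=0$ and Hölder's inequality give

$$\Pr(V_n<0)\ge\frac{\|V_n\|_2^4}{4\|V_n\|_4^4},$$

which is bounded away from zero. In neither case does $S_n$ tend to $+\infty$ in probability. ∎
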